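# A Direct Proof of the Formula for the Minimum-Norm Correction of a Pair of Dual Linear Programs with Prescribed Optimal Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erokhin, Krasnikov, Volkov and Khvostov found the smallest change, in the Euclidean norm, of the matrix, right-hand side and objective vector of a linear program that makes given vectors $x\ge0$ and $u$ optimal for the program and its dual. We prove their theorem by computing one inner product, which gives minimality, uniqueness and the value of the minimum together. The only result quoted in the proof is complementary slackness. The same computation gives the known formulas for a fixed right-hand side (when $x\ne0$), for a fixed objective vector (when $u\ne0$), and for both fixed (when $x,u\ne0$ and their objective values agree).

**Keywords:** dual linear programs, inverse linear programming, matrix correction, Euclidean norm, complementary slackness.

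## 1 Introduction

Let $A\in R^{m\times n}$, $b\in R^m$ and $c\in R^n$. These data define the mutually dual linear programs (LP)

$$L(A,b,c):\ Ax=b,\ x\ge0,\ c^Tx\to\max,\qquad L^*(A,b,c):\ A^Tu\ge c,\ u^Tb\to\min.$$

Their sets of optimal solutions are denoted by $X_{opt}(A,b,c)$ and $U_{opt}(A,b,c)$. From duality theory we need only the textbook optimality criterion [1, Chapter 7].

**Theorem 1** (complementary slackness). The inclusions $x\in X_{opt}(A,b,c)$ and $u\in U_{opt}(A,b,c)$ hold together if and only if
$$Ax=b,\qquad x\ge0,\qquad A^Tu-c\ge0,\qquad (A^Tu-c)^Tx=0.$$
In that case $c^Tx=u^Tb$.

Now let $x\ge0$ and $u$ be prescribed. A *correction* is a matrix
$$W=\begin{bmatrix}H&-h_b\\-h_c^T&0\end{bmatrix},\qquad H\in R^{m\times n},\quad h_b\in R^m,\quad h_c\in R^n.$$
We call it *admissible* if
$$x\in X_{opt}(A+H,b+h_b,c+h_c),\qquad u\in U_{opt}(A+H,b+h_b,c+h_c).$$
Matrices carry the inner product $\langle V,W\rangle=\operatorname{tr}(V^TW)$ and the corresponding Euclidean (Frobenius) norm. Thus $\|W\|^2=\|H\|^2+\|h_b\|^2+\|h_c\|^2$. The task is to find the admissible correction of least norm.

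An early result of this kind is Tikhonov's lemma [2], which gives the smallest matrix sending one given nonzero vector to another. In [3] Erokhin solved the two-sided problem, in which the action of the transpose on a vector is also prescribed, and applied it to the correction of $A$ alone. Two-sided formulas of this type are also familiar in backward error analysis; see [4] and [5, Theorem 6].

Krasnikov's thesis [6], as reported in [7], solves an inverse LP problem: it finds the smallest constraint matrix for which $x$ and $u$ are optimal. It also treats the joint correction of $A$ and $b$.

The joint correction of $A$, $b$ and $c$ is the main result, Theorem 7, of paper [7]. The proof there passes to an auxiliary pair of larger linear programs with two unknown parameters and applies the inverse LP theorem of [6]. It then determines the parameters from a $3\times3$ system, which is shown to be nonsingular. The same problems are the subject of the journal article [8]. The full texts of [6] and [8] were not available to me, so comparisons below refer to the proof printed in [7].

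This note gives a proof that needs no auxiliary linear programs, no inverse LP theorem and no earlier minimum-norm result. The formulas, the bordered vectors and the scalar relations (6) below all come from [7]. Certifying a nearest point of a convex set by an inner product is a standard device [9]. The contribution is identity (7), which supplies such a certificate for all admissible corrections at once.

## 2 The minimal correction of the matrix, the right-hand side and the objective vector

**Problem $C_0(x,u,1,1)$** [7]. Given $A,b,c$ and vectors $x\ge0$, $u$, find an admissible correction of least norm.

The condition $x\ge0$ is necessary, since no correction changes the sign constraints. Put
$$r=b-Ax,\qquad d=c-A^Tu,\qquad g_j=\begin{cases}d_j,&x_j>0,\\ \max(d_j,0),&x_j=0.\end{cases}$$
Let $S=\{s\in R^n\mid s\ge0,\ s^Tx=0\}$. By Theorem 1, a correction is admissible exactly when
$$Hx-h_b=r,\qquad H^Tu-h_c=d+s\quad\text{with } s\in S.\tag{1}$$
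Here $s$ is the slack of $u$ in the corrected dual program.

The vector $g$ has three properties:
$$g-d\in S,\qquad g^T(g-d)=0,\qquad g^Ts\ge0\quad\text{for all } s\in S.\tag{2}$$
The first two hold because $g_j\ne d_j$ only when $d_j<0$ and $g_j=x_j=0$. The third holds because $s_j>0$ forces $x_j=0$, and then $g_j\ge0$.

**Theorem 2** [7, Theorem 7]. Let $A,b,c,u$ and $x\ge0$ be arbitrary; $x=0$ and $u=0$ are allowed. Put $\xi=x^Tx+1$, $\eta=u^Tu+1$ and
$$\begin{gathered}\gamma=\frac{c^Tx\cdot u^Tu+u^Tb\cdot x^Tx+u^TAx}{x^Tx+u^Tu+1},\qquad \alpha=\frac{\xi\,d^Tx+\eta\,u^Tr}{x^Tx+u^Tu+1},\\[4pt] \upsilon=c^Tx-\gamma,\qquad \omega=u^Tb-\gamma,\\[4pt] \tilde x=\begin{bmatrix}x\\1\end{bmatrix},\quad \tilde u=\begin{bmatrix}u\\1\end{bmatrix},\quad \tilde r=\begin{bmatrix}r\\ \upsilon\end{bmatrix},\quad \tilde g=\begin{bmatrix}g\\ \omega\end{bmatrix}.\end{gathered}\tag{3}$$
Then admissible corrections exist, and problem $C_0(x,u,1,1)$ has exactly one solution, namely
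$$\hat W=\frac{\tilde r\tilde x^T}{\xi}+\frac{\tilde u\tilde g^T}{\eta}-\alpha\,\frac{\tilde u\tilde x^T}{\xi\eta}.\tag{4}$$
Its squared norm is
$$N=\frac{\|r\|^2+\upsilon^2}{\xi}+\frac{\|g\|^2+\omega^2}{\eta}-\frac{\alpha^2}{\xi\eta}.\tag{5}$$

**Proof.** We first check that
$$\alpha=u^Tr+\upsilon=d^Tx+\omega=\eta\upsilon+\xi\omega.\tag{6}$$
The two middle expressions both equal $\beta:=\upsilon+\omega+\gamma-u^TAx$. The definition of $\gamma$ says that $\gamma-u^TAx=(\eta-1)\upsilon+(\xi-1)\omega$, so $\beta=\eta\upsilon+\xi\omega$. The numerator of $\alpha$ is therefore $\xi(\beta-\omega)+\eta(\beta-\upsilon)=(\xi+\eta-1)\beta$, which gives $\alpha=\beta$.

*Admissibility.* The lower right entry of $\hat W$ is $(\eta\upsilon+\xi\omega-\alpha)/(\xi\eta)=0$, so $\hat W$ is a correction. Since $g^Tx=d^Tx$ by (2), relations (6) give $\tilde u^T\tilde r=\tilde g^T\tilde x=\alpha$. Hence (4) yields $\hat W\tilde x=\tilde r$ and $\hat W^T\tilde u=\tilde g$. The upper blocks of these equalities are (1) with $s=g-d\in S$.

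*Minimality.* Let $W$ be any admissible correction, with slack $s$. Write the common optimal value $(c+h_c)^Tx=u^T(b+h_b)$ of the corrected programs as $\gamma-\varepsilon$, where $\varepsilon\in R$. Then $-h_c^Tx=\upsilon+\varepsilon$ and $-h_b^Tu=\omega+\varepsilon$, so by (1) and (6)
$$W\tilde x=\begin{bmatrix}r\\ \upsilon+\varepsilon\end{bmatrix},\qquad W^T\tilde u=\begin{bmatrix}d+s\\ \omega+\varepsilon\end{bmatrix},\qquad \tilde u^TW\tilde x=\alpha+\varepsilon.$$
Apply the rule $\langle pq^T,W\rangle=p^TWq$ to the three terms of (4):
$$\begin{aligned}\langle\hat W,W\rangle&=\frac{\|r\|^2+\upsilon(\upsilon+\varepsilon)}{\xi}+\frac{g^T(d+s)+\omega(\omega+\varepsilon)}{\eta}-\frac{\alpha(\alpha+\varepsilon)}{\xi\eta}\\ &=N+\frac{g^Ts}{\eta}.\end{aligned}\tag{7}$$
The last equality holds because $g^Td=\|g\|^2$ by (2), and because the coefficient of $\varepsilon$ is the lower right entry of $\hat W$, which is zero.

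For $W=\hat W$ we have $g^Ts=g^T(g-d)=0$, so (7) gives $\|\hat W\|^2=N$. For a general admissible $W$, identity (7) can now be written as
$$\|W\|^2=\|\hat W\|^2+\|W-\hat W\|^2+\frac{2g^Ts}{\eta}.\tag{8}$$
The last term is nonnegative by (2). Thus $\|W\|>\|\hat W\|$ unless $W=\hat W$. ∎

**Remark.** In the auxiliary problem of [7], fixing $\upsilon$ and $\omega$ fixes the optimal value of the corrected programs. The inverse LP theorem therefore compares $\hat W$ with the corrections that have $\varepsilon=0$, and the comparison with other values of $\varepsilon$ is not written out there. Identity (7) covers every $\varepsilon$: the zero corner, which makes $\hat W$ a correction, also removes $\varepsilon$ from the inner product.

**Example.** Take the data of [7, Example 6]:
$$A=\begin{pmatrix}1&-2&0\\2&0&-1\\1&-1&1\end{pmatrix},\quad b=\begin{bmatrix}-1\\1\\-1\end{bmatrix},\quad c=\begin{bmatrix}1\\-2\\-1\end{bmatrix},\quad x=\begin{bmatrix}1\\1\\0\end{bmatrix},\quad u=\begin{bmatrix}1\\0\\1\end{bmatrix}.$$
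Here $r=(0,-1,-1)^T$, $g=(-1,1,0)^T$, $\gamma=-7/5$, $\upsilon=2/5$ and $\omega=\alpha=-3/5$. Formulas (4) and (5) give
$$\hat W=\frac1{15}\begin{pmatrix}-4&6&0&-2\\-5&-5&0&-5\\-9&1&0&-7\\-2&8&0&0\end{pmatrix},\qquad N=\frac{22}{15}.$$
The correction $W$ with $H=0$, $h_b=-r$, $h_c=-g$ is also admissible, and it has $g^Ts=0$. Its optimal value is $-1$, so $\varepsilon=-2/5\ne0$. Nevertheless $\langle\hat W,W\rangle=22/15$, as (7) requires, and (8) reads $4=22/15+38/15$.

## 3 The minimal correction when the right-hand side or the objective vector is fixed

The remaining correction theorems stated in [7] follow from the same computation.

**Problem $C_0(x,u,t_b,t_c)$** [7]. Let $t_b,t_c\in\{0,1\}$. Find an admissible correction of least norm, subject to $h_b=0$ if $t_b=0$ and to $h_c=0$ if $t_c=0$.

**Theorem 3** [7, Theorems 4–6]. Let $t_bt_c=0$ and $x\ge0$. Assume that $x\ne0$ if $t_b=0$, and that $u\ne0$ if $t_c=0$. If $t_b+t_c=1$, the problem is always solvable. If $t_b=t_c=0$, it is solvable if and only if $c^Tx=u^Tb$. Whenever it is solvable, the solution is unique, is given by (4), and has squared norm (5), where now
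$$\tilde x=\begin{bmatrix}x\\t_b\end{bmatrix},\qquad \tilde u=\begin{bmatrix}u\\t_c\end{bmatrix},\qquad \xi=\|\tilde x\|^2,\qquad \eta=\|\tilde u\|^2,$$
$$\gamma=\begin{cases}c^Tx,&t_c=0,\\ u^Tb,&t_b=0,\end{cases}\qquad \alpha=c^Tx+u^Tb-u^TAx-\gamma,$$
and $\upsilon,\omega,\tilde r,\tilde g$ are obtained from $\gamma$ as in (3).

**Proof.** For $t_b=t_c=0$, the condition $c^Tx=u^Tb$ is necessary by Theorem 1; assume it in that case. The hypotheses give $\xi,\eta>0$.

If $t_c=0$, then $\upsilon=0$ and the last row of $\hat W$ vanishes. If $t_b=0$, then $\omega=0$ and the last column vanishes. So $\hat W$ is a correction of the required form, and
$$\tilde u^T\tilde r=u^Tr+\upsilon=\alpha,\qquad \tilde g^T\tilde x=d^Tx+\omega=\alpha.$$
For every correction of this form, the upper blocks of $W\tilde x$ and $W^T\tilde u$ are still $Hx-h_b$ and $H^Tu-h_c$. As before, $\hat W\tilde x=\tilde r$ and $\hat W^T\tilde u=\tilde g$, so $\hat W$ is admissible with slack $g-d$.

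Every competing correction leaves $c$ unchanged if $t_c=0$ and $b$ unchanged if $t_b=0$. Its optimal value is therefore $\gamma$, and computation (7) holds with $\varepsilon=0$. This gives $\|\hat W\|^2=N$ and (8), and hence minimality and uniqueness. ∎

**Remark.** For $A=0$ and $t_b=t_c=0$, Theorem 3 is the inverse LP theorem of [6], stated as Theorem 3 in [7]. So the result on which the earlier proof rests is itself a special case of the computation above.

## References

1. Schrijver, A., Theory of Linear and Integer Programming, Wiley, Chichester, 1986.
2. Tikhonov, A.N., On approximate systems of linear algebraic equations, Zh. Vychisl. Mat. Mat. Fiz., 20, No. 6, 1373–1383 (1980) [in Russian].
3. Erokhin, V.I., Matrix correction of a dual pair of improper linear programming problems, Comput. Math. Math. Phys., 47, No. 4, 564–578 (2007).
4. Kahan, W., Parlett, B.N., Jiang, E., Residual bounds on approximate eigensystems of nonnormal matrices, SIAM J. Numer. Anal., 19, No. 3, 470–484 (1982).
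5. Baghel, M.K., Sharma, P., Doubly structured mapping problems of the form $\Delta x=y$ and $\Delta^*z=w$, arXiv:2208.12429 (2022).
6. Krasnikov, A.S., Matrix Correction of Conflicting Data in the Linear Optimization Models, candidate thesis, Borisoglebsk, 2010 [in Russian].
7. Erokhin, V.I., Krasnikov, A.S., Volkov, V.V., Khvostov, M.N., Matrix correction minimal with respect to the Euclidean norm of a pair of dual linear programming problems, in: Kononov, A., et al. (eds.), DOOR 2016, Vladivostok, CEUR Workshop Proceedings (2016).
8. Volkov, V.V., Erokhin, V.I., Krasnikov, A.S., Razumov, A.V., Khvostov, M.N., Minimum-Euclidean-norm matrix correction for a pair of dual linear programming problems, Zh. Vychisl. Mat. Mat. Fiz., 57, No. 11, 1788–1803 (2017) [in Russian].
9. Luenberger, D.G., Optimization by Vector Space Methods, Wiley, New York, 1969.
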